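# The Optimal Cutoff for the Average p-value in Multiple Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a test is chosen using $b_1$ of $n$ i.i.d. observations and carried out on $m$ others, and the resulting p-values are averaged over all such splits. Romano and DiCiccio (2019) showed that Type 1 error is controlled if one rejects when the average is below $1/2-\sqrt{\log(1/\alpha)/(2\lfloor n/b\rfloor)}$, where $b=b_1+m$. We study the largest cutoff that is valid for every distribution, selection rule and test. Its distance from $1/2$ is determined to first order whenever $b/n\to0$, and does not depend on $b_1$. We give an explicit finite sample cutoff that attains this limit and always exceeds the earlier one. When $\sqrt n\ll m\ll n$ and $b_1=O(m)$, we also find the next term. With $k=n/m$ and $z$ the upper $\alpha$ normal quantile, the optimal cutoff is
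$$
\frac12-\frac1{2\sqrt{\pi k}}\left[z+\frac1k\left\{\frac{3z-z^3}{12}+\max_{j=1,2,\dots}\frac{(6+j|z^2-1|)^2}{12z(2+j^2)}\right\}+o\Big(\frac1k\Big)\right].
$$
The $z$-test is least favorable to first order, while tests based on counts of rare events determine the second term. No smoothness, nondegeneracy or variance estimation is required.

KEY WORDS: Data Splitting, Edgeworth Expansion, Gini Mean Difference, P-values, U-statistics.

## 1 Introduction

Splitting a sample allows a test to be chosen on one part of the data and applied to another with no correction for selection (Cox, 1975). Because the outcome depends on the split, it is natural to use many splits and combine the p-values (Meinshausen et al., 2009). Under arbitrary dependence, their average may be compared with $\alpha/2$ (Rüschendorf, 1982). Exchangeability alone does not improve this cutoff (Choi and Kim, 2023).

P-values computed on subsamples of one i.i.d. sample have much more structure, since their average is a U-statistic. Romano and DiCiccio (2019) used this fact in two ways. Their Theorem 3.3 applies the inequality of Hoeffding (1963) to obtain the finite sample cutoff
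$$
\frac12-\sqrt{\frac{\log(1/\alpha)}{2\lfloor n/b\rfloor}} \tag{1.1}
$$
for subsamples of size $b$. Their Theorem 4.2 gives a normal approximation, which requires $b^2/n\to0$, a nondegeneracy condition, and the variance of the Hájek projection. See also DiCiccio et al. (2020) and DiCiccio and Romano (2022).

The theory of U-statistics of growing order has since been extended to $b=o(n)$. Peng et al. (2022) prove central limit theorems and Berry–Esseen bounds. Minsker (2023) and Ritzwoller and Syrgkanis (2026) prove deviation inequalities in terms of the projection variance, and Nikoo et al. (2026) give variance bounds that are sharp over all kernels. If nothing is known about the test, the best cutoff we can extract from these results is $1/2-(z+o(1))\sqrt{b/(12n)}$. A different approach is to estimate the null distribution by subsampling (Guo and Shah, 2025), which assumes that the combined statistic has a limit law.

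The aim of this paper is to find the best cutoff that can replace (1.1). Three facts emerge. First, only the number $m$ of observations used for testing matters. Second, as $m$ grows, the constant is $1/(4\pi)$ rather than $1/12$, because a uniform variable cannot be highly correlated with a sum of many i.i.d. terms. Third, for $m\gg\sqrt n$, the relative error of order $\sqrt{m/n}$ left by a Berry–Esseen bound is absent from the optimal cutoff. The true correction has order $m/n$, and we compute its coefficient for every $\alpha<1/2$.

The last result is the main one. Edgeworth expansions of this accuracy for symmetric statistics (Bickel et al., 1986; Bentkus et al., 1997; Götze and Bloznelis, 2021) assume Cramér's condition, which fails for the least favorable tests. We show that a single integral controls the variance of the projection, its skewness, and its distance from a lattice, and we then balance these quantities exactly. Several tools are borrowed. The lattice correction goes back to Esseen (1945), and sharp smoothing to Beurling and Prawitz (1972); see Vaaler (1985). Conditioning on most of the sample at high frequencies follows Callaert and Janssen (1978) and Bickel et al. (1986). Bounding an absolute moment through a characteristic function is familiar from Haagerup (1981).

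Section 2 gives two examples. Section 3 presents the finite sample procedure, and Section 4 the optimal cutoff. Section 5 lists open questions. Section 6 develops general results for U-statistics, Section 7 verifies their conditions for nearly least favorable tests, and Section 8 proves the results in the text.

## 2 Two Motivating Examples

Throughout, $0<\alpha<1/2$ is fixed, $\phi$ and $\Phi$ are the standard normal density and c.d.f., and
$$
\bar\Phi=1-\Phi,\qquad z=\bar\Phi^{-1}(\alpha),\qquad a=\frac1{2\sqrt\pi},\qquad k=\frac nm .
$$
The ratio $k$ need not be an integer. The average p-value is denoted by $\bar p$.

**Example 2.1. (Normal Mean)** Let $X_i\sim N(\mu,1)$, and test $\mu=0$ by the one-sided $z$-test on subsamples of size $m$, with no selection. The projection of $1/2-p$ on one observation is $\Phi(x/\sqrt{2m-1})-1/2$. If $m,k\to\infty$, Lemma 6.1 gives
$$\sqrt k(1/2-\bar p)=a\sqrt n\bar X_n+o_P(1)$$
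under the null, and hence under the contiguous alternatives $\mu=h/\sqrt n$. The cutoff (1.1) has limiting power $\bar\Phi(\sqrt{2\pi\log(1/\alpha)}-h)$. The cutoff $1/2-az/\sqrt k$ has limiting power $\bar\Phi(z-h)$, that of the UMP test. At $\alpha=.05$, when the second power is $.80$, the first is about $.03$.

**Example 2.2. (Rare Events)** Let the $X_i$ be Bernoulli, with success probability so small that the expected count in a subsample is of order $k$. Use the randomized binomial test on each subsample, and average out the randomization. Then $\bar p$ is a function of the total count and has atoms of probability of order $1/k$. A universally valid cutoff must allow for these atoms.

## 3 A Finite Sample Cutoff for the Average p-value

Let $X_1,\dots,X_n$ be i.i.d. with a null distribution $P$ on an arbitrary sample space. Fix $b_1\ge0$ and $m\ge1$ with $b=b_1+m\le n$. A measurable function $p=p(X_1,\dots,X_b)\in[0,1]$ is called *valid* if
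$$
P\{p\le u\mid X_1,\dots,X_{b_1}\}\le u,\qquad 0<u<1, \tag{3.1}
$$
and *exact* if equality holds. The first $b_1$ arguments are the selection data and the last $m$ are the test data. No symmetry is assumed. Thus any unconditionally valid p-value on $b$ observations is covered by taking $b_1=0$. Let $\bar p$ be the average of $p(X_{i_1},\dots,X_{i_b})$ over all $b$-tuples of distinct indices.

The relevant constant is
$$
a_m=\sup_S\frac{E|S-S'|}{4\sqrt{\operatorname{Var}S}},
$$
where $S$ ranges over sums of $m$ i.i.d. variables with finite positive variance, and $S'$ is an independent copy. Lemma 7.1 shows that
$$
\frac1{4\pi}\le a_m^2\le\min\left\{\frac1{12},\ \frac1{4\pi}\Big(1+\frac1{2m}\Big)\right\}. \tag{3.2}
$$

**Procedure 3.1.**

- *Let $K=\lfloor(n-b_1)/m\rfloor$ and $c_1=1/2-\sqrt{\log(1/\alpha)/(6K)}$.*
- *Let $\alpha'=\alpha-21z^{-1}\sqrt{b/(n\alpha)}$. Put $c_2=1/2-a_m\bar\Phi^{-1}(\alpha')/\sqrt k$ if $\alpha'>0$, and $c_2=-\infty$ otherwise.*
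- *Reject if $\bar p\le\max(c_1,c_2)$.*

**Theorem 3.1.** *Procedure 3.1 has level $\alpha$ for all $n$, $b_1$, $m$, $P$ and valid $p$. This remains true if $a_m$ is replaced by its upper bound from (3.2).*

Since $K\ge\lfloor n/b\rfloor$, the cutoff always exceeds (1.1). The term $c_1$ is a routine refinement of Hoeffding's argument, included to cover moderate $n/b$. The term $c_2$ has the optimal leading constant. The number 21 has not been optimized, and $c_2$ exceeds $c_1$ only when $b/n$ is very small.

**Remark 3.1.** One may use $M$ independent, uniformly chosen splits in place of all splits. By Hoeffding's inequality, applied conditionally on the data, lowering the cutoff by $\sqrt{\log(1/\epsilon)/(2M)}$ then gives level $\alpha+\epsilon$.

## 4 The Best Possible Cutoff

Define
$$
c^*=c^*(n,b_1,m,\alpha)=\sup\big\{c:\ P\{\bar p\le c\}\le\alpha\text{ for every $P$ and every valid $p$}\big\}.
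$$

### 4.1 The Leading Term

**Theorem 4.1.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for $b/n\le1/C_\alpha$,*
$$
\left|\sqrt k\,(1/2-c^*)-za_m\right|\le C_\alpha\sqrt{b/n}.
$$
*The same bound holds for the cutoff of Procedure 3.1.*

For $\alpha=.05$ and large $m$, the margin $1.224\sqrt{b/n}$ in (1.1) is thus replaced by $0.464\sqrt{m/n}$. The selection sample may be of much larger order than the test sample, as long as it is $o(n)$. By Example 2.1, universal validity costs no limiting power in the normal mean problem.

### 4.2 The Second Term

Let
$$
\Lambda(z)=\frac{3z-z^3}{12}+\max_{j=1,2,\dots}\frac{(6+j|z^2-1|)^2}{12z(2+j^2)} .
$$

**Theorem 4.2.** *Suppose $m/n\to0$, $m^2/n\to\infty$ and $b_1=O(m)$. Then*
$$
c^*=\frac12-\frac1{2\sqrt{\pi k}}\left\{z+\frac{\Lambda(z)+o(1)}k\right\}.
$$

Thus, for any $y>\Lambda(z)$, the cutoff $1/2-a(z+y/k)/\sqrt k$ has Type 1 error at most $\alpha$ for all $n\ge n_0$, where $n_0$ depends on neither $P$ nor $p$. For $y<\Lambda(z)$ this fails for all large $n$.

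At $\alpha=.05$, $\Lambda(z)\approx1.043$. The maximum is attained at $j=1$ when $z^2\le1+3\sqrt2$, that is, for $\alpha$ above about $.011$. This case corresponds to counts of rare events, as in Example 2.2. At smaller levels, our least favorable statistic gives weight $j\ge2$ to one kind of rare event and weight one to a much rarer kind. For instance, $j=2$ at $\alpha=.01$.

## 5 Conclusion and Open Questions

We have determined the optimal universal cutoff for the average p-value to first order for $b=o(n)$, and to second order when $m\gg\sqrt n$ and $b_1=O(m)$. The following questions remain.

- The remainder in Theorem 4.2 is not explicit. Can it be bounded well enough for use at moderate $k$?
- What is the second term when $m=O(\sqrt n)$, or when the median replaces the average?
- What is the leading constant when $b_1/n$ has a limit in $(0,1)$? The cutoff $c_1$ still applies, but the linear approximation used here does not.

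## 6 Appendix A: General Results for U-statistics

Below, $\|\cdot\|$ is the $L^2$ norm. The positive constants $c,C$ may change from line to line and do not depend on $n$.

### 6.1 Projection and Normal Approximation

Let $H(X_1,\dots,X_b)$ be square integrable, with conditional mean zero given the selection data. Let $W$ be $\sqrt k$ times its average over all $b$-tuples. Define
$$
g(x)=\frac1m\sum_{i=b_1+1}^bE(H\mid X_i=x),\qquad L=\sum_{i=b_1+1}^b g(X_i),\qquad R=H-L,\qquad\sigma=\|L\|.
$$
Then $L$ is the orthogonal projection of $H$ on the sums $\sum_{i=b_1+1}^b f(X_i)$, and
$$
W=V+D,\qquad V=k^{-1/2}\sum_{i=1}^ng(X_i),
$$
where $D$ is $\sqrt k$ times the average of $R$. A superscript $(j)$ denotes the sum of the terms of order $j$ in the Hoeffding decomposition. Put $w_j=\|D^{(j)}\|^2$ and $\rho=b/n$.

**Lemma 6.1.** *We have $w_0=w_1=0$ and $w_j\le j\rho^{j-1}\|R^{(j)}\|^2$. If $H=1/2-p$ with $p$ exact, and $\rho\le1/4$, then $EW^2\le\sigma^2+\rho/6$ and, for $\sigma>0$,*
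$$
\sup_x|P\{W\ge\sigma x\}-\bar\Phi(x)|\le4.1\sqrt\rho/\sigma. \tag{6.1}
$$

**Proof.** The first claim follows from the definition of $g$. In the decomposition $R=\sum_AR_A$, only sets $A$ containing a test position occur. At most $m\binom{b-1}{j-1}$ of these have size $j$. The average of such an $R_A$ over all tuples has variance at most $\|R_A\|^2/\binom nj$. By Cauchy–Schwarz,
$$
w_j\le km\binom{b-1}{j-1}\binom nj^{-1}\|R^{(j)}\|^2\le j\rho^{j-1}\|R^{(j)}\|^2 .
$$
For an exact p-value $\|R\|^2\le1/12$, so $\sum w_j\le\rho/6$ and $\sum jw_j\le\rho/3$.

We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let $Y_i$ be centered functions of $X_i$ with $\sum EY_i^2=1$, let $\Delta$ be a function of the sample, and let $\Delta_i$ be a function of the observations other than $X_i$. Then the Kolmogorov distance of $\sum Y_i+\Delta$ from $N(0,1)$ is at most
$$6.1\sum E|Y_i|^3+\|\Delta\|+\Big(\sum\|\Delta-\Delta_i\|^2\Big)^{1/2}.$$
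Take $Y_i=g(X_i)/(\sigma\sqrt k)$, $\Delta=D/\sigma$ and $\Delta_i=E(\Delta\mid X_l,\,l\ne i)$. Since $|g|\le1/2$ and $1/k\le\rho$, the bound is at most $(3.05+6^{-1/2}+3^{-1/2})\sqrt\rho/\sigma$. ■

### 6.2 An Edgeworth Bound Without Cramér's Condition

Suppose $\sigma>0$. Put $\xi_i=g(X_i)/\sigma$, $Z=L/\sigma$, $Z_+=\sum_{i=1}^b\xi_i$ and $\varphi(s)=Ee^{isZ}$. Define
$$
\kappa=EZ^3,\qquad\lambda_3=\kappa+3E(RZ_+^2)/\sigma,\qquad\lambda_4=EZ^4-3+4E(RZ_+^3)/\sigma,
$$
$$
Q(x)=\bar\Phi(x)+\phi(x)\left\{\frac{\lambda_3(x^2-1)}{6\sqrt k}+\frac{\lambda_4(x^3-3x)}{24k}\right\}.
$$
Both $P$ and $H$ may vary with $n$.

**Theorem 6.1.** *Let $k\to\infty$, $b\le Cm$ and $k^{-1/2}\le\tau\le Ck^{-1/4}$. Assume $|\xi_i|\le C$, $\|R\|\le C\sigma$ and $|\kappa|+\|R^{(2)}\|/\sigma\le C\tau$. Assume also that, for a fixed $u>0$ and all large $n$,*
$$
1-|\varphi(s)|^2\ge c\min(s^2,1),\qquad0\le s\le u/\tau. \tag{6.2}
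$$
*Then, uniformly in $x$,*
$$
|P\{W\ge\sigma x\}-Q(x)|\le\frac{\pi\tau}{u\sqrt k}\,\phi(x)+o(\tau^2).
$$

**Proof.** Rescale so that $\sigma=1$. By Rosenthal's inequality, each moment of $Z$ and $Z_+$ is bounded. Lemma 6.1 gives
$$
\sum_jj^2w_j\le C(\tau^2/k+k^{-2})\le C\tau^2/k. \tag{6.3}
$$
The kernel $R$ is orthogonal to every sum $\sum_{i\le b}f(X_i)$. Hence $ER=E(RZ_+)=0$ and $|E(RZ_+^2)|\le C\|R^{(2)}\|\le C\tau$.

The signed measure with tail $Q$ has Fourier transform
$$\chi(t)=e^{-t^2/2}\left\{1+\frac{\lambda_3(it)^3}{6\sqrt k}+\frac{\lambda_4t^4}{24k}\right\}.$$
With $T=u\sqrt k/\tau\le uk$, we first show that
$$
\int_0^T|Ee^{itW}-\chi(t)|\,\frac{dt}t=o(\tau^2). \tag{6.4}
$$
Write $s=t/\sqrt k$ and $\psi=Ee^{is\xi_1}$. Expanding $e^{itD}$ and using symmetry,
$$
Ee^{itW}=\psi^n+iks\,\psi^{n-b}E(Re^{isZ_+})+O(t^2\tau^2/k). \tag{6.5}
$$

*The range $t\le\log k$.* Here $\psi^{-b}=1+O(s^2)$, and
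$$
n\log\psi=-\frac{t^2}2+\frac{\kappa(it)^3}{6\sqrt k}+\frac{(EZ^4-3)t^4}{24k}+O(t^5k^{-3/2}),
$$
$$
iksE(Re^{isZ_+})=\frac{E(RZ_+^2)(it)^3}{2\sqrt k}+\frac{E(RZ_+^3)t^4}{6k}+O(t^5k^{-3/2}).
$$
Both cubic coefficients are $O(\tau/\sqrt k)=O(k^{-3/4})$. This range therefore contributes $O(k^{-3/2}\log^8k)$ to (6.4). Beyond it, $\chi$ is negligible.

*The range $\log k\le t\le k^{9/20}$.* By (6.2) and (6.5), $|Ee^{itW}|\le Cke^{-ct^2}+Ct^2\tau^2/k$. The contribution is $O(\tau^2k^{-1/10})$.

*The range $k^{9/20}\le t\le T$.* Let $\ell=2\lceil k^{1/5}\rceil$, $I=\{1,\dots,\ell m+b\}$ and $Y=(X_i)_{i\notin I}$. Write $W=W_0+W_1+W_2$, grouping the Hoeffding terms that have no index, one index, and at least two indices in $I$. Then $W_0$ is a function of $Y$, and
$$
W_1=k^{-1/2}\sum_{i\in I}(g+\zeta_Y)(X_i)
$$
for a centered function $\zeta_Y$. Put $\gamma^2=m\int\zeta_Y^2\,dP$.

Among the subsets of $\{1,\dots,n\}$ of size $j$, a fraction at most $j|I|/n$ meets $I$, and a fraction at most $(j|I|/n)^2$ meets it at least twice. So (6.3) yields
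$$
E\gamma^2\le C\tau^2/k,\qquad T\|W_2\|\le C|I|/n\le Ck^{-4/5}.
$$
Let $\varphi_Y$ be the conditional characteristic function of $\sum_{i\le m}(g+\zeta_Y)(X_i)$ given $Y$. Expanding $e^{itW_2}$,
$$
|Ee^{itW}|\le E|\varphi_Y(s)|^\ell+tE\big|E(W_2e^{itW_1}\mid Y)\big|+Ck^{-8/5}. \tag{6.6}
$$

The quantity $(1-|\varphi(s)|^2)^{1/2}$ is the standard deviation of $e^{isZ}$. It therefore differs from $(1-|\varphi_Y(s)|^2)^{1/2}$ by at most $s\gamma$. For a small constant $\eta>0$, it follows from (6.2) that
$$
|\varphi_Y(s)|\le\exp\{-c\min(s^2,1)\} \tag{6.7}
$$
holds for $s\le u/\tau$ if $\gamma\le\eta\tau$, and for $s\le1$ if $\gamma\le\eta$. Also $P\{\gamma>\eta\tau\}\le C/k$ and $P\{\gamma>\eta\}\le C\tau^2/k$.

Consider the second term of (6.6). The variable $W_2$ is an average of orthogonal projections of the variables $\sqrt kH(X_{i_1},\dots,X_{i_b})$. Each projection has norm at most $C\sqrt k$ and depends on at most $b$ observations, so at least $\ell m$ observations in $I$ can be integrated out. As $s^2\ge k^{-1/10}$, the event $\gamma\le\eta\tau$ contributes at most $Ct\sqrt k\exp(-ck^{1/10})$. By Cauchy–Schwarz, its complement contributes at most $CT\|W_2\|k^{-1/2}\le Ck^{-13/10}$.

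In the first term of (6.6), only the case $\eta\tau<\gamma\le\eta$, $s\ge1$ needs further argument. Since $\ell$ is even, $|\varphi_Y|^\ell$ is a nonnegative characteristic function. The triangle function has a nonnegative Fourier transform, so for every $s_0$,
$$
\int|\varphi_Y(s)|^\ell(1-|s-s_0|)_+\,ds\le\int|\varphi_Y(s)|^\ell(1-|s|)_+\,ds\le C\ell^{-1/2},
$$
by (6.7). Summing over unit intervals, this case contributes $O(k^{-1}\ell^{-1/2}\log k)=o(1/k)$. This proves (6.4).

*Smoothing.* Beurling's function (Vaaler, 1985), after rescaling, is a function $B\ge1_{[0,\infty)}$ with $\int(B-1_{[0,\infty)})=\pi$, whose derivative is integrable and has Fourier transform supported in $[-1,1]$. By Fourier inversion and (6.4),
$$
P\{W\ge x\}\le EB(T(W-x))=-\int B(T(y-x))Q'(y)\,dy+o(\tau^2).
$$
Since $-Q'\to\phi$ uniformly and $1/T=O(\tau^2)$, the right side is $Q(x)+\pi\phi(x)/T+o(\tau^2)$. The minorant $1-B(-\,\cdot)$ gives the lower bound. ■

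## 7 Appendix B: Verification of the Conditions of Theorem 6.1

In this section $H=1/2-p$ with $p$ exact. Thus $H$ is uniform on $(-1/2,1/2)$ and independent of the selection data.

### 7.1 The Size of the Projection

Integration by parts gives
$$
\bar a_m:=\frac1{2\pi}\int_0^\infty\frac{1-(1-s^2/m)_+^m}{s^2}\,ds=\frac{a\,\Gamma(m+1)}{\sqrt m\,\Gamma(m+1/2)}.
$$
By log-convexity of $\Gamma$, $\bar a_m^2\le a^2(1+1/(2m))$.

**Lemma 7.1.** *We have $\max(\sigma,a)\le a_m\le\min(\bar a_m,12^{-1/2})$. If $\sigma>0$, then*
$$
\bar a_m-\sigma\ge\frac1{2\pi}\int_0^\infty\frac{|\varphi(s)|^2-(1-s^2/m)_+^m}{s^2}\,ds, \tag{7.1}
$$
*and the integrand is nonnegative.*

**Proof.** Let $Z$ be any standardized sum of $m$ i.i.d. variables $\xi_i$, with quantile function $F^{-1}$ and characteristic function $\varphi$. Then
$$
\int_0^1(v-\tfrac12)F^{-1}(v)\,dv=\frac14E|Z-Z'|=\frac1{2\pi}\int_0^\infty\frac{1-|\varphi(s)|^2}{s^2}\,ds. \tag{7.2}
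$$
This equals $a$ for normal $Z$, and is at most $12^{-1/2}$ by Cauchy–Schwarz (Glasser, 1962). With $\omega(y)=\cos y-1+y^2/2\ge0$,
$$
|\varphi(s)|^2=\{1-s^2/m+E\omega(s(\xi_1-\xi_2))\}^m\ge(1-s^2/m)_+^m. \tag{7.3}
$$
Hence $a_m\le\bar a_m$. For $Z=L/\sigma$ we have $\sigma=E(HZ)$, which is at most the left side of (7.2) by the rearrangement inequality. ■

### 7.2 Nearly Least Favorable Tests

For the rest of the section, assume the conditions of Theorem 4.2. Thus $k\to\infty$, $m/k\to\infty$ and $\bar a_m=a+o(1/k)$. Consider a sequence of exact p-values for which
$$
\tau^2:=\bar a_m-\sigma+1/k\to0. \tag{7.4}
$$
Then $\sigma\to a$, $m\tau^2\to\infty$, and $|\xi_i|\le2$ eventually.

**Lemma 7.2.** *Under (7.4), $Z\xrightarrow{d}N(0,1)$, $mE\xi_1^4=O(\tau^2)$, and*
$$
|\kappa|+\|R^{(2)}\|=O(\tau),\qquad\lambda_3=-\kappa/2+o(\tau),\qquad\lambda_4\to-2 .
$$

**Proof.** By (7.3), for $s^2<m$ the numerator in (7.1) is at least
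$$
(1-s^2/m)^{m-1}\,mE\omega(s(\xi_1-\xi_2)). \tag{7.5}
$$
Since $\omega(y)\ge cy^4$ for $|y|\le4$, integrating over $s\le1$ gives $mE\xi_1^4\le C\tau^2$. By Cauchy–Schwarz, $|\kappa|\le mE|\xi_1|^3\le C\tau$. So $Z$ is asymptotically normal, and its moments converge by Rosenthal's inequality.

Let $G=\Phi^{-1}(H+1/2)$, which is standard normal. If $f$ has bounded derivatives of orders three to six, then
$$
Ef(Z)=Ef(G)+\frac\kappa6Ef'''(G)+O(\tau^2). \tag{7.6}
$$
Indeed, replacing the summands one at a time by normal variables shows that $Ef(Z)-Ef(G)=\frac{\kappa}{6m}\sum_iEf'''(Z_i)+O(\tau^2)$ for hybrid sums $Z_i$. A second replacement gives $Ef'''(Z_i)=Ef'''(G)+O(\tau)$.

*Comparison with the $z$-test.* Let $\Psi$ be an even function with $\Psi'=\Phi-1/2$, and put $H_0=\Psi'(Z)$. Since $0\le\Psi''\le1/2$ and $H=\Psi'(G)$,
$$
(H-H_0)^2\le\Psi(Z)-\Psi(G)-H(Z-G).
$$
Now $E(HG)=E\phi(G)=a$, $E(HZ)=\sigma$ and $E\Psi'''(G)=0$. Thus (7.6) gives
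$$
\|H-H_0\|^2\le a-\sigma+O(\tau^2)=O(\tau^2). \tag{7.7}
$$

*The quadratic part.* Let $f(y)=E\Psi'(y+\xi_3+\dots+\xi_m)$. The replacement argument gives $f''(0)=O(\tau)$. Each second order Hoeffding term of $H_0$ is a projection of a copy of
$$f(\xi_1+\xi_2)-f(\xi_1)-f(\xi_2)+f(0).$$
This variable is bounded in absolute value by $C|\xi_1\xi_2|(\tau+|\xi_1|+|\xi_2|)$. Summing the squared norms over pairs gives $\|H_0^{(2)}\|=O(\tau)$. By (7.7), $\|R^{(2)}\|=O(\tau)$.

*The cumulants.* Put $Z_S=Z_+-Z$. For a smooth, compactly supported $v$, choose $\Theta$ with $\Theta'\circ\Psi'=v$. Then
$$\Theta(H)-\Theta(H_0)=v(Z)(H-H_0)+O((H-H_0)^2).$$
Each of $H$ and $H_0$ is independent of $Z_S$. Applying (7.6) to $\Theta\circ\Psi'$, we obtain, for bounded $v_1$,
$$
E\{v(Z)v_1(Z_S)(H-H_0)\}=-\frac\kappa6E(v\phi)''(G)\,Ev_1(Z_S)+o(\tau).
$$
This extends to polynomials $v,v_1$ by smooth truncation. By (7.7), Cauchy–Schwarz and the moment bounds, the truncation error is an arbitrarily small multiple of $\tau$.

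Taking $v(x)=v_1(x)=x$ gives $E(HZZ_S)=o(\tau)$. Taking $v(x)=x^2$ and $v_1=1$, and applying (7.6) to $x^2\Psi'(x)$, gives
$$
E(HZ^2)=\frac\kappa3E\{2\phi(G)+G\phi'(G)\}+o(\tau)=\frac{a\kappa}2+o(\tau).
$$
Also $E(HZ_S^2)=0$ and $E(ZZ_+^2)=\kappa$. Hence $E(RZ_+^2)/\sigma=-\kappa/2+o(\tau)$, which yields the formula for $\lambda_3$.

Finally, $R/\sigma-\{\Psi'(Z)/a-Z\}\to0$ in $L^2$. The variable $\Psi'(G)/a-G$ is orthogonal to $1,G,G^2$, and its inner product with $G^3$ is $5/2-3$. Thus $E(RZ_+^3)/\sigma\to-1/2$ and $\lambda_4\to-2$. ■

The next lemma shows how much skewness and discreteness reduce $\sigma$.

**Lemma 7.3.** *Under (7.4), there are a subsequence, a number $d\in[0,\infty)$ and a square integrable random variable $J$ such that:*

*(i) $\kappa/\tau\to EJ$;*

*(ii) condition (6.2) holds for each $u<2\pi/d$, where $2\pi/0=\infty$;*

*(iii) $\liminf(\bar a_m-\sigma)/\tau^2\ge a(EJ^2+2d^2)/48$;*

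*(iv) if $d>0$, then $J/d$ is almost surely a nonzero integer.*

**Proof.** Let $J_n$ have law $mx^2P\{\xi_1\in dx\}$. Then $EJ_n=\kappa$ and $EJ_n^2=O(\tau^2)$. Pass to a subsequence along which $J_n/\tau$ converges in law to some $J$. This gives (i).

For $s\le1$, we eventually have $1-|\varphi(s)|^2\ge s^2/3$, because $E(Z-Z')^4\to12$. Let $u_*\in[0,\infty]$ be the supremum of those $u\geq0$ for which
$$\limsup_n\ \sup_{1\le s\le u/\tau}|\varphi(s)|<1,$$
an empty supremum being zero. Put $d=2\pi/u_*$, so that (ii) holds. If $u_*<\infty$, pass to a further subsequence with points $s_n\ge1$ satisfying $|\varphi(s_n)|\to1$ and $\tau s_n\to u_*$. Asymptotic normality forces $s_n\to\infty$. Put $\delta=2\pi/s_n$.

To prove (iii), we bound the contributions to (7.1) from disjoint regions. Fix $s$ and $0<\eta<1$. Restrict the expectation in (7.5) to the event
$$\{\eta\tau<|\xi_1|<\tau/\eta,\ |\xi_2|\le\eta^2\tau\}$$
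and its mirror image. Since $P\{|\xi_2|\le\eta^2\tau\}\to1$, letting $n\to\infty$ and then $\eta\to0$ gives
$$
\liminf\tau^{-2}mE\omega(s(\xi_1-\xi_2))\ge s^4EJ^2/12.
$$
By Fatou's lemma, the contribution of a long fixed interval $[0,s_0]$, divided by $\tau^2$, has lower limit at least
$$
\frac{EJ^2}{24\pi}\int_0^{s_0}s^2e^{-s^2}ds,
$$
which tends to $aEJ^2/48$ as $s_0\to\infty$.

If $u_*<\infty$, the variance of $e^{is_nZ}$ tends to zero. Hence $|\varphi(ls_n+s)|^2\to e^{-s^2}$ for each integer $l\ge1$ and real $s$. Long fixed intervals around the points $ls_n$ therefore contribute, up to an arbitrarily small relative error, at least
$$
\frac1{2\pi}\sum_{l\ge1}\frac{\sqrt\pi}{l^2s_n^2}=\frac{a\delta^2}{24}.
$$
Since $\delta/\tau\to d$, this shows that $d<\infty$ and proves (iii).

For (iv), $|\varphi(s_n)|\to1$ implies $mE\{1-\cos s_n(\xi_1-\xi_2)\}\to0$. As $P\{|\xi_2|\le2/\sqrt m\}\ge3/4$, there is a number $y_0$ with $|y_0|\le2/\sqrt m$ and $mE\{1-\cos s_n(\xi_1-y_0)\}\to0$. Write $\xi_1=y_0+\delta N+e$, with $N$ an integer and $|e|\le\delta/2$. Then $mEe^2\to0$ and $\delta^2EN^2=O(1/m)$. Since $E\xi_1=0$ and $m\delta^2\to\infty$,
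$$
|y_0|\le\delta EN^2+E|e|=o(m^{-1/2}).
$$
Consequently
$$E\{\operatorname{dist}(J_n,\delta\mathbb Z)^2/J_n^2\}=mE\operatorname{dist}(\xi_1,\delta\mathbb Z)^2\to0.$$
The function $\operatorname{dist}(y,\mathbb Z)^2/y^2$, given the value one at the origin, is bounded and continuous. It vanishes only at the nonzero integers. Since $J_n/\delta$ converges in law to $J/d$, (iv) follows. ■

## 8 Appendix C: Proofs of the Results in Sections 3 and 4

For upper bounds on the rejection probability, we may assume $p$ is exact. To see this, attach an independent uniform variable $U_i$ to each $X_i$, and let $F$ be the conditional c.d.f. of $p$ given the selection data. Then $F(p-)+U_b\{F(p)-F(p-)\}$ is exact, and by (3.1) it is at most $p$. Throughout, $W=\sqrt k(1/2-\bar p)$.

**Proof of Theorem 3.1.** One selection sample and $K$ disjoint test samples give $K$ independent uniform p-values. The statistic $\bar p$ is the average of their mean over all permutations of the data. By Jensen's inequality and $\sinh(t/2)/(t/2)\le e^{t^2/24}$,
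$$Ee^{t(1/2-\bar p)}\le e^{t^2/(24K)}.$$
Thus $P\{\bar p\le1/2-x\}\le e^{-6Kx^2}$ for $x>0$, and $c_1$ is valid.

Suppose $\alpha'>0$. Then $\rho<z^2\alpha^3/441<1/4$. Put $x=a_m\bar\Phi^{-1}(\alpha')\ge az$. If $\sigma\le z\sqrt\alpha/5$, Lemma 6.1 and Chebyshev's inequality give
$$P\{W\ge x\}\le4\pi\alpha(1/25+1/2646)<\alpha.$$
Otherwise, (6.1) and $\sigma\le a_m$ give $P\{W\ge x\}\le\alpha'+20.5z^{-1}\sqrt{\rho/\alpha}<\alpha$. Both cutoffs are nonrandom, so the larger one is valid. ■

**Proof of Theorem 4.1.** We have $c^*\ge\max(c_1,c_2)$, and $\sqrt k(1/2-c_2)=za_m+O(\sqrt\rho)$.

Conversely, choose a sum $S$ of $m$ i.i.d. variables whose ratio in the definition of $a_m$ exceeds $a_m-\sqrt\rho$. Let $p$ be the randomized upper tail p-value of $S$, computed on the test data. The centered sum belongs to the space on which $H$ is projected, so by (7.2),
$$\sigma\ge E(HS)/\sqrt{\operatorname{Var}S}\ge a_m-\sqrt\rho.$$
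By (6.1), $P\{W\ge za_m-C_\alpha\sqrt\rho\}>\alpha$ for a suitable $C_\alpha$ and all small $\rho$. ■

**Proof of Theorem 4.2.** Put
$$
\Omega(d,v)=\frac{3z-z^3}{12}+\frac d2-\frac{(z^2-1)v}{12}-\frac{z(v^2+2d^2)}{48}.
$$
Maximizing a quadratic in $d$ shows that
$$
\Lambda(z)=\max\{\Omega(d,jd):\ d>0,\ j\in\mathbb Z\setminus\{0\}\}. \tag{8.1}
$$
By continuity, $\Omega(0,v)\le\Lambda(z)$ for every real $v$.

*Validity.* Fix $y>\Lambda(z)$ and let $x_n=a(z+y/k)$. Suppose that, along a subsequence, some exact p-values satisfy $P\{W\ge x_n\}>\alpha$. By Chebyshev's inequality, $\sigma$ is bounded away from zero. Then (6.1) gives $\sigma\ge a-O(k^{-1/2})$. Hence $\tau$ in (7.4) satisfies $k^{-1/2}\le\tau\le Ck^{-1/4}$.

Pass to a subsequence as in Lemma 7.3, along which also $1/(\tau\sqrt k)\to r\in[0,1]$. Then
$$
x_n/\sigma=z+\tau^2\{yr^2+z(1-r^2)/a+o(1)\}.
$$
By Lemmas 7.2 and 7.3, Theorem 6.1 applies for each $u<2\pi/d$. Letting $u\uparrow2\pi/d$,
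$$
\limsup\frac{P\{W\ge x_n\}-\alpha}{\phi(z)\tau^2}\le-yr^2-\frac{z(1-r^2)}a+\frac{rd}2-\frac{r(z^2-1)EJ}{12}+\frac{r^2(3z-z^3)}{12}.
$$
If $r=0$, the right side is $-z/a<0$. If $r>0$, Lemma 7.3(iii) bounds it by $r^2\{E\Omega(d/r,J/r)-y\}$. This is negative by Lemma 7.3(iv) and (8.1). Either way we have a contradiction, so $c^*\ge1/2-x_n/\sqrt k$ for all large $n$.

*Sharpness.* Fix $(d,j)$ attaining the maximum in (8.1), and fix $\eta>0$. We construct a test in four steps. From here on, $\xi_i$, $Z$, $\varphi$ and $V$ refer to the test statistic, rather than to the projection of its p-value.

*Step 1: the test.* Let $\delta\sim d/\sqrt k$. Let $X_i=(A_i,B_i,U_i)$ have independent components, with $U_i$ uniform and $A_i,B_i$ Bernoulli with means $\theta_1,\theta_2$. Put
$$
\xi_i'=j\delta(A_i-\theta_1),\qquad\xi_i''=\delta(B_i-\theta_2),\qquad\xi_i=\xi_i'+\xi_i''.
$$
Since $m\delta^2\to\infty$, we can choose $\theta_1,\theta_2\to0$ with $m\operatorname{Var}\xi_i'=1-\delta$ and $m\operatorname{Var}\xi_i''=\delta$.

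Ignore the selection data, number the test observations $1,\dots,m$, and put $Z=\sum_{i\le m}\xi_i$. Let $U$ be the fractional part of $U_1-U_2$. With $Z'$ an independent copy of $Z$, define
$$
p=P\{Z'>Z\mid Z\}+U\,P\{Z'=Z\mid Z\}.
$$
This p-value is exact. Exchanging the first two observations replaces $U$ by $1-U$. So $1/2-\bar p$ is the average over subsamples of $f(Z)=\frac12E\{\operatorname{sgn}(Z-Z')\mid Z\}$, where we may take
$$
f(y)=\frac1{2\pi}\int_{-\pi/\delta}^{\pi/\delta}\frac{\delta/2}{\tan(s\delta/2)}\,E\sin s(y-Z')\,ds. \tag{8.2}
$$

The function $|\varphi|$ has period $2\pi/\delta$. For $|s|\le\pi/\delta$,
$$
|\varphi(s)|\le\exp\left\{-(1-\delta)\frac{1-\cos j\delta s}{j^2\delta^2}-\frac{1-\cos\delta s}\delta\right\}\le e^{-c\min(s^2,1/\delta)}. \tag{8.3}
$$
Hence each derivative of $f$ is bounded uniformly in $n$. For $|s|\le\log k$, a cumulant expansion gives
$$|\varphi(s)|^2=e^{-s^2}\{1+(1+o(1))j^2\delta^2s^4/12\}.$$
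Insert this in (7.2), using (8.3) and summing over the periods of $|\varphi|$. The two integrals evaluated in Lemma 7.3 give
$$
E\{f(Z)Z\}=\frac14E|Z-Z'|=a\left\{1-\frac{(j^2+2)\delta^2}{48}\right\}+o(\delta^2). \tag{8.4}
$$

*Step 2: the full sample sum.* The variable $V=k^{-1/2}\sum_{i\le n}\xi_i$ lies on a lattice of span $\Delta=\delta/\sqrt k\sim d/k$. Let
$$
v=z+\frac1k\left\{\frac{jd(z^2-1)}6+\frac d2-\eta\right\}.
$$
This is a lattice point when $v/\Delta+n(j\theta_1+\theta_2)$ is an integer. That quantity is continuous in $\delta$, and it changes by an amount of order $k$ when $\delta$ is multiplied by $1+1/k$. We may therefore choose $\delta\sim d/\sqrt k$ so that $v$ is a lattice point.

Apply Theorem 6.1 to the kernel $Z$, with $\tau=k^{-1/2}$. Here $\lambda_3\sim j\delta$ and $\lambda_4\to0$, and (8.3) gives (6.2) for every $u<2\pi/d$. The probability $P\{V\ge x\}$ is constant for $v-\Delta<x\le v$. Taking $x\downarrow v-\Delta$,
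$$
P\{V\ge v\}\ge Q(v-\Delta)-\frac{\phi(z)\Delta}2-o(1/k)=\alpha+\frac{\eta\phi(z)+o(1)}k. \tag{8.5}
$$

*Step 3: expressing $W$ through $V$.* For $0\le l\le3$, let $F_l(y)=Ef(y+\xi_{l+1}+\dots+\xi_m)$. By (8.2), $F_0$ is odd and $F_0'''(0)\to-a/2$. Since $F_0(y)=EF_l(y+\xi_1+\dots+\xi_l)$, Taylor's theorem gives $F_l''(0)=O(1/m)$ and $F_l'''(0)\to-a/2$.

The Hoeffding kernel of order $l$ of $f(Z)$ is $\Pi F_l(\xi_1+\dots+\xi_l)$, where $\Pi$ centers in each of the $l$ variables. Write $F_l(y)=F_l^{(l)}(0)y^l/l!+\tilde F_l(y)$, the superscript now denoting a derivative. The first term contributes $F_l^{(l)}(0)\xi_1\cdots\xi_l$. For $|y|\le C\delta$ we have $|\tilde F_l^{(l)}(y)|\le C\epsilon_l$, where $\epsilon_1=\delta^2$ and $\epsilon_2=\epsilon_3=\delta$.

Each $\xi_i'$ takes two values, so
$$\Pi\tilde F_l(\xi_1'+\dots+\xi_l')=\tilde\beta_l\,\xi_1'\cdots\xi_l',$$
where $\tilde\beta_l$ is the average of $\tilde F_l^{(l)}(y_1+\dots+y_l)$ over the cube spanned by those values. Replace $\xi_i'$ by $\xi_i$, one index at a time. By the mean value theorem for mixed differences, each replacement changes either side by at most $C\epsilon_l\|\xi_1''\|\|\xi_1\|^{l-1}$ in norm. Thus, with $\beta_l=F_l^{(l)}(0)+\tilde\beta_l$,
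$$
\|\Pi F_l(\xi_1+\dots+\xi_l)-\beta_l\xi_1\cdots\xi_l\|\le C\epsilon_l\sqrt\delta\,m^{-l/2}. \tag{8.6}
$$
The description of $\tilde\beta_l$ gives $\beta_2=-aj\delta/2+o(\delta)$ and $\beta_3\to-a/2$. By (8.6), $\beta_1=E\{f(Z)Z\}+o(\delta^2)$, which is evaluated in (8.4).

Let $e_l$ be the $l$th elementary symmetric polynomial in $\xi_1,\dots,\xi_m$. Let $D'$ be $\sqrt k$ times the average over subsamples of $f(Z)-\sum_{l=1}^3\beta_le_l$. By Bernstein's and Chebyshev's inequalities, outside an event of probability $o(1/k)$,
$$|V|\le\log k,\qquad\Big|k^{-1}\sum_{i\le n}\xi_i^2-1\Big|\le k^{-1/4}.$$
When these bounds hold, Newton's identities give, uniformly,
$$
W=q(V)+D'+o(1/k),\qquad q(x)=\beta_1x+\frac{\beta_2(x^2-1)}{2\sqrt k}+\frac{\beta_3(x^3-3x)}{6k}. \tag{8.7}
$$
For large $n$, $q'\ge a/2$ on $[0,\log k]$. Substituting the coefficients,
$$
q(v)=a\left\{z+\frac{\Omega(d,jd)-\eta+o(1)}k\right\}. \tag{8.8}
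$$

*Step 4: the remainder near the cutoff.* For a set $I$ of $\lfloor n/2\rfloor$ indices, define $D_I'$ like $D'$, with the same factor $\sqrt k$, but averaging only over subsamples of $I$. By (8.6) and the variance formula for U-statistics,
$$
\|D_I'\|^2\le C(\delta^5+\delta^3/k+k^{-3})=o(k^{-2}).
$$
By Fourier inversion and (8.3), every atom of $\sum_{i\notin I}\xi_i$ has probability at most $C\delta/\sqrt k\le C/k$. This sum is independent of $D_I'$, and $D'$ is the average of the $D_I'$. Jensen's inequality therefore gives, uniformly in $x$,
$$
E(D'^2\,1\{V=x\})\le E(D_I'^2\,1\{V=x\})=o(k^{-3}).
$$
Summing over the lattice points $v+i\Delta$,
$$
P\{v\le V\le\log k,\ q(V)+D'<q(v)-a\eta/k\}\le\sum_{i\ge0}\frac{o(k^{-3})}{(a\eta/k+ai\Delta/2)^2}=o(1/k).
$$
Together with (8.5), (8.7) and (8.8), this shows that for all large $n$,
$$
P\left\{W\ge a\Big(z+\frac{\Lambda(z)-3\eta}k\Big)\right\}>\alpha.
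$$
Since $\eta>0$ was arbitrary, the theorem follows. ■
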